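\documentclass[a4paper]{article}

\usepackage[margin=32mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On the universality of personal equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how complicated the personal equilibria of a single reference-dependent investor can be. Fix any utility function and gain-loss function admitted by Carassus and R\'asonyi. In a suitable finite two-step market with one risky asset, and for a suitable initial capital, the best-response map imitates any given continuous map that vanishes at infinity. This holds on an invariant set containing all equilibria, up to a linear projection and an arbitrarily small error.

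For smooth concave gain-loss functions $\nu$ with linear asymptotes we obtain a dichotomy. If $\nu''$ is even, the equilibrium is always unique and solves a concave maximization problem. Otherwise there can be exponentially many equilibria. In the latter case, for exponential utility and piecewise rational $\nu'$, finding an approximate equilibrium is PPAD-hard and finding an approximately preferred one is NP-hard.
\end{abstract}

\section{Introduction}

In the theory of K\H{o}szegi and Rabin \cite{kr2006,kr2007}, an agent judges an outcome against what she expected to get, and her expectations come from her own plan. A plan that is optimal against an independent copy of its own outcome is a \emph{personal equilibrium}. The best such plans are the \emph{preferred} personal equilibria.

For piecewise linear gain-loss functions, equilibrium portfolios were described in \cite{gm1} for one-step markets and in \cite{gm2} for complete markets. Carassus and R\'asonyi \cite{cr} treated multistep incomplete markets, with a smooth gain-loss function that is linear on losses. They proved that equilibria exist by applying Schauder's theorem to the best-response map.

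Schauder's theorem only needs this map to be continuous and to preserve a compact convex set. It is natural to ask whether the map has more structure. There is just one agent and one asset, each optimization problem is strictly concave, and the reference point enters only through a law on the real line. One might therefore hope for a variational principle, a bound on the number of equilibria, or an efficient algorithm. We have not found this question in the literature. The non-uniqueness quoted in \cite[Remark 2.15]{cr} comes from \cite{gm1}, whose gain-loss function has a kink and lies outside the framework of \cite{cr}.

We show that, for \emph{every} pair of utility and gain-loss functions allowed in \cite{cr}, the best-response map can imitate any continuous map of $\R^n$ that vanishes at infinity (Theorem \ref{universal}). The imitation is approximate and is read through a linear projection. Only a finite two-step market and the initial capital are chosen. The equilibria then approximate the fixed points of the given map, and their ranking can be prescribed as well.

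We also identify the cause. Among smooth concave gain-loss functions $\nu$ with linear asymptotes, uniqueness holds for all markets and capitals exactly when $\nu''$ is even. In that case the equilibrium maximizes a concave functional. Any asymmetry of $\nu''$ permits exponentially many equilibria (Theorem \ref{dichotomy}). For exponential utility and piecewise rational $\nu'$, it also makes equilibria hard to compute (Theorem \ref{hard}).

Our question is modelled on general equilibrium theory, where excess demand functions and equilibrium sets are essentially arbitrary \cite{sonnenschein,mantel,debreu,mascolell} and existence is equivalent to Brouwer's theorem \cite{uzawa}. A similar result holds for policy functions in optimal growth \cite{bm}. Those constructions choose the preferences or the demand, whereas our preferences are given. A related notion of self-consistency, performative stability, was proved PPAD-complete in \cite{perf}. There the dependence of the distribution on the decision is a freely chosen map, and here it is dictated by the model. Simulating arithmetic by small strategic components is an idea from algorithmic game theory \cite{dgp}. We use an approximation theorem of \cite{nuland} and a hardness theorem of \cite{rubinstein}.

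The assumptions and results are stated in Section \ref{sec2} and proved in Section \ref{sec3}. Section \ref{sec4} collects some elementary lemmas and the theorems that we quote.

\section{Assumptions and results}\label{sec2}

\subsection{Hypotheses on the market}

By a \emph{market} we mean a model as in \cite{cr}. Information is generated by independent bounded random vectors $\varepsilon_1,\ldots,\varepsilon_T$, and the interest rate is zero. The single risky asset has increments $\Delta S_t=f_t(\varepsilon_1,\ldots,\varepsilon_t)$ with bounded H\"older-continuous $f_t$. For some $\alpha>0$, all $t$ and all values $o$ of the first $t-1$ arguments,
\begin{equation}\label{una}
\mathbb{P}[f_t(o,\varepsilon_t)\geq\alpha]\geq\alpha,\qquad \mathbb{P}[f_t(o,\varepsilon_t)\leq-\alpha]\geq\alpha .
\end{equation}
With initial capital $x_0$, a predictable strategy $\phi$ yields the final wealth
$$
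W(\phi):=x_0+\sum_{t=1}^T\phi_t\Delta S_t .
$$
We write $B(\phi)$ for a copy of $W(\phi)$ that is independent of the market. The markets that we construct are of a simple kind.

\begin{definition}
A \emph{tree} is a two-step model with finitely many scenarios, each of positive probability. The scenarios are partitioned into \emph{nodes}, and the node is revealed at time $1$. The increment $\Delta S_1$ is constant on nodes and takes both signs. The increment $\Delta S_2$ takes both signs on every node.
\end{definition}

Every tree can be represented as a market, see Lemma \ref{treemarket}.

\subsection{Hypotheses on preferences}

The next two assumptions hold throughout the paper. The first is that of \cite{cr}.

\begin{assumption}\label{utility}
The utility function $U:\R\to\R$ is of class $C^2$, nondecreasing and bounded above, and $U''<0$.
\end{assumption}

\begin{assumption}\label{gainloss}
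The gain-loss function $\nu:\R\to\R$ is of class $C^2$, concave and nondecreasing, with $\nu(0)=0$ and $|\nu''|\leq C_\nu$ for some $C_\nu>0$. There are $k_-\geq k_+\geq0$ such that $\nu(x)-k_-x$ is bounded on $(-\infty,0]$ and $\nu(x)-k_+x$ is bounded on $[0,\infty)$.
\end{assumption}

\begin{definition}
We call $\nu$ \emph{balanced} if $\nu''$ is even, and \emph{unbalanced} otherwise. We call $\nu$ \emph{one-sided} if it is linear on $(-\infty,0]$ but not on $\R$.
\end{definition}

\begin{example}\label{examples}
One-sided functions are unbalanced. Every $\nu$ allowed by \cite[Assumption 2.10]{cr} satisfies Assumption \ref{gainloss} with $k_+=0$ and is one-sided. An instance is $\nu(x)=x$ for $x\leq0$, $\nu(x)=\arctan x$ for $x>0$. The function $2x+1-\sqrt{1+x^2}$, which smooths a kink symmetrically, is balanced.
\end{example}

Let $\Phi$ be the set of predictable strategies for which $U(W(\phi))$ is integrable. The satisfaction from playing $\psi$ while expecting $\phi$ is
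$$
\cU(\psi,\phi):=\E\Bigl[U(W(\psi))+\nu\bigl(U(W(\psi))-U(B(\phi))\bigr)\Bigr].
$$
Integrability is automatic on trees. In the setting of \cite{cr} it only excludes strategies whose satisfaction is $-\infty$.

\subsection{Best responses and equilibria}

\begin{definition}
For $\xi\geq0$, a strategy $\phi\in\Phi$ is a \emph{$\xi$-equilibrium} if $\cU(\phi,\phi)\geq\cU(\psi,\phi)-\xi$ for all $\psi\in\Phi$. The $0$-equilibria are the \emph{personal equilibria}, and they form the set $\Phi^\dagger$. Maximizers of $\cU(\phi,\phi)$ over $\Phi^\dagger$ are called \emph{preferred}.
\end{definition}

On a tree, $\cU(\cdot,\phi)$ has a unique maximizer $\psi^*(\phi)$, which is continuous in $\phi$ (Lemma \ref{response}). This is the map to which Schauder's theorem is applied in \cite{cr}. Our main result is the following.

\begin{theorem}\label{universal}
Let Assumptions \ref{utility} and \ref{gainloss} hold with $\nu$ one-sided. Let $\Psi:\R^n\to\R^n$ and $V:\R^n\to\R$ be continuous and vanish at infinity, and let $\tau>0$. Then there are a tree, an initial capital $x_0$, a compact convex set $H\subset\Phi$ and a linear map $R:\Phi\to\R^n$ such that:
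\begin{enumerate}
\item $\Phi^\dagger\subset H$, $\psi^*(H)\subset H$, and $R(H)$ contains the ball $\{|x|\leq1/\tau\}$.
\item $|R\psi^*(\phi)-\Psi(R\phi)|\leq\tau$ for all $\phi\in H$.
\item The Hausdorff distance between $R(\Phi^\dagger)$ and the set of fixed points of $\Psi$ is at most $\tau$.
\item For some $c_0\in\R$ and $c_1>0$, we have $|c_0+c_1\cU(\phi,\phi)-V(R\phi)|\leq\tau$ for all $\phi\in\Phi^\dagger$.
\end{enumerate}
\end{theorem}

\begin{remark}
A continuous self-map $\Psi$ of the closed unit ball extends by $\Psi(x/|x|)/|x|$ without new fixed points, so the theorem covers Brouwer's problem. Every nonempty compact subset $A$ of the ball is a fixed point set: pick $x^*\in A$ and take $\Psi(x)=x+\min\{1,\mathrm{dist}(x,A)\}(x^*-x)$. Thus $R(\Phi^\dagger)$ can approximate $A$. By the choice of $V$, the preferred equilibria can be placed near any given point of $A$.
\end{remark}

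\begin{theorem}\label{dichotomy}
Let Assumptions \ref{utility} and \ref{gainloss} hold.
\begin{enumerate}
\item If $\nu$ is balanced then, for every market and every $x_0$, there is exactly one personal equilibrium. It is the maximizer over $\Phi$ of the concave functional
\begin{equation}\label{potential}
(1+\nu'(0))\,\E[U(W(\phi))]+\tfrac12\E\bigl[\nu\bigl(U(W(\phi))-U(B(\phi))\bigr)\bigr].
\end{equation}
\item If $\nu$ is unbalanced then, for every $n\geq1$, there are a tree with $24n+4$ scenarios and an initial capital for which there are at least $2^n$ personal equilibria.
\end{enumerate}
\end{theorem}

We say that $\nu'$ is \emph{piecewise rational} if finitely many rational points cut $\R$ into intervals on each of which $\nu'$ is a rational function with rational coefficients. The arctangent function of Example \ref{examples} qualifies. Recall that PPAD is the complexity class for which finding approximate Brouwer fixed points and Nash equilibria is complete, see \cite{dgp}.

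\begin{theorem}\label{hard}
Let $U(x)=-e^{-x}$. Fix an unbalanced $\nu$ satisfying Assumption \ref{gainloss} with $\nu'$ piecewise rational. The input is a tree with rational data, together with integers $x_0$ and $1/\xi$ written in unary.
\begin{enumerate}
\item Finding a $\xi$-equilibrium is PPAD-hard.
\item Finding a $\xi$-equilibrium $\phi$ with $\cU(\phi,\phi)\geq\sup_{\psi\in\Phi^\dagger}\cU(\psi,\psi)-\xi$ is NP-hard.
\end{enumerate}
\end{theorem}

The freedom to choose the initial capital cannot be dropped from Theorem \ref{universal} or from the second part of Theorem \ref{dichotomy}.

\begin{proposition}\label{rich}
Let $U(x)=-e^{-x}$, let Assumption \ref{gainloss} hold and let $e^{x_0}>C_\nu(1+k_-)$. Then no market has more than one bounded personal equilibrium. In particular, no tree has more than one personal equilibrium.
\end{proposition}

\begin{remark}
Our trees do not depend on $U$. The capital only has to lie where $U$ is nearly affine over a long range of utility values, and any given $x_0$ works if $U$ is multiplied by a large constant (Lemma \ref{flat}). The trees contain rare, large price moves and are not meant to be realistic. Theorem \ref{universal} is approximate: we do not claim exact realizations, or exact ties between preferred equilibria.
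\end{remark}

\section{Proofs}\label{sec3}

We write $g:=1+\nu'$. This function is nonincreasing and $C_\nu$-Lipschitz, with limits $g_\pm:=1+k_\pm\geq1$ at $\pm\infty$.

\subsection{Two cases of uniqueness}

The functional \eqref{potential} is the choice-acclimating utility of \cite{kr2007}, see also \cite{mr}, with different weights. It serves as a potential in the spirit of \cite{ms}.

\begin{proof}[Proof of Theorem \ref{dichotomy}, part 1]
Hats denote independent copies. For integrable $Y,Y'$ put
$$
\cP(Y):=(1+\nu'(0))\E[Y]+\tfrac12\E[\nu(Y-\hat Y)],\qquad Q_Y(Y'):=\E[Y'+\nu(Y'-\hat Y)].
$$
Both $\cP$ and $Q_Y$ are concave. Since $\nu$ is balanced, $\nu'(x)+\nu'(-x)=2\nu'(0)$. Hence the derivative of $\cP$ at $Y$ in an integrable direction $Z$ is
$$
(1+\nu'(0))\E[Z]+\tfrac12\E\bigl[\bigl(\nu'(Y-\hat Y)-\nu'(\hat Y-Y)\bigr)Z\bigr]=\E[g(Y-\hat Y)Z].
$$
This is also the derivative of $Q_Y$ at $Y$. As $g\geq1$, both functionals are strictly increasing. In particular, \eqref{potential} is concave in $\phi$.

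Let $\mathcal Y$ be the convex set of integrable functions $Y$ of $\varepsilon_1,\ldots,\varepsilon_T$ such that $Y\leq U(W(\phi))$ for some $\phi\in\Phi$. A strategy $\phi$ is an equilibrium if and only if $Y=U(W(\phi))$ maximizes $Q_Y$ on $\mathcal Y$. The derivatives agree, so this happens if and only if $Y$ maximizes $\cP$ on $\mathcal Y$, that is, if and only if $\phi$ maximizes \eqref{potential}. Two maximizers have the same final wealth, since otherwise their midpoint would be better. By \eqref{una} and backward induction, the final wealth determines the strategy almost surely.

It remains to find a maximizer. With $\tilde\nu(x):=\nu(x)-\nu'(0)x\leq0$ we have
$$
\cP(Y)=\E\bigl[(1+\nu'(0))Y+\tfrac12\tilde\nu(Y-\hat Y)\bigr].
$$
Since $U$ is bounded above, a maximizing sequence $Y_j\in\mathcal Y$ is bounded in $L^1$. By Koml\'os's theorem \cite{komlos} and concavity, we may pass to Ces\`aro means of a subsequence and assume that $Y_j\to Y\in L^1$ almost surely. Fatou's lemma gives $\cP(Y)\geq\sup_{\mathcal Y}\cP$.

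The variables $U^{-1}(Y_j)-x_0$ lie in the closed cone $\mathcal K$ of Theorem \ref{closed} and converge to some $Z$ with values in $(-\infty,\infty]$. Thus $\min\{Z,l\}/l\in\mathcal K$ for all $l>0$, and so $1_{\{Z=\infty\}}\in\mathcal K$. Condition \eqref{una} excludes arbitrage, so $Z$ is finite. Therefore $Z\in\mathcal K$ and $Y\in\mathcal Y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rich}]
Let $\phi^1,\phi^2$ be bounded equilibria. Put $t_j:=e^{-W(\phi^j)}$, $d:=\E|t_1-t_2|$ and $G_j(y):=\E[g(t_j-y)]$. The functions $G_j$ are nondecreasing and at least $1$, and $|G_1-G_2|\leq C_\nu d$. The first-order conditions in the direction $\phi^2-\phi^1$ give
$$
\E\bigl[\bigl(t_1G_1(t_1)-t_2G_2(t_2)\bigr)\log(t_1/t_2)\bigr]=0 .
$$
On $\{t_1\geq t_2\}$ we have $t_1G_1(t_1)-t_2G_2(t_2)\geq t_1-t_2-C_\nu d\,t_2$ and $t_2\log(t_1/t_2)\leq t_1-t_2$. The symmetric bounds hold on the complement. Hence
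$$
A:=\E[(t_1-t_2)\log(t_1/t_2)]\leq C_\nu d^2 .
$$
The logarithmic mean is at most the arithmetic mean. So the Cauchy--Schwarz inequality and Lemma \ref{expbound} yield
$$
d^2\leq\tfrac12\E[t_1+t_2]\,A\leq(1+k_-)e^{-x_0}C_\nu d^2 .
$$
Thus $d=0$, and $\phi^1=\phi^2$.
\end{proof}

\subsection{The basic construction}

For the rest of Section \ref{sec3}, $\nu$ is unbalanced. Then $k_0:=k_--k_+>0$, and we can fix a rational $b\neq0$ with
$$
\kappa_1:=-\nu''(b)>\kappa_2:=-\nu''(-b)\geq0 .
$$
If $\nu$ is one-sided, then $b>0$, $\kappa_2=0$ and $\nu''(0)=0$. Let $g_\infty(x):=g_+$ for $x>0$ and $g_\infty(x):=g_-$ for $x<0$. On each half-line, $g-g_\infty$ is monotone and integrable, so
\begin{equation}\label{tail}
x\bigl(g(x)-g_\infty(x)\bigr)\to0,\qquad|x|\to\infty .
\end{equation}

We identify a strategy $\phi$ with $h:=U'(x_0)\phi$ and set
$$
u(y):=U\bigl(x_0+y/U'(x_0)\bigr)-U(x_0).
$$
If $X(h)$ denotes the trading gain of $h$, then $U(W(\phi))=U(x_0)+u(X(h))$. We call $x_0$ \emph{$\rho$-flat} if $|u'(y)-1|\leq\rho$ for $|y|\leq1/\rho$. Such capitals exist for all $0<\rho\leq1$, by Lemma \ref{flat}.

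Our trees have \emph{active} nodes $1,\ldots,N$ and some \emph{idle} nodes. An idle node has two equally likely scenarios, with $\Delta S_2=\pm1$. By strict concavity, best responses hold no position there. Strategies with this property are called \emph{plain}. We write them as $h=(h_0,h_1,\ldots,h_N)$, where $h_0$ is the initial position and $h_i$ is the position in node $i$.

A \emph{state} $\omega$ is either a scenario of an active node $i$, written $\omega\in i$, or a whole idle node. We call it active or idle accordingly, and denote its probability by $p_\omega$. A plain strategy has a well-defined gain $X_\omega(h)$ in each state. For plain $h,h'$ and a vector of errors $e=(e_\omega)$, let
$$
m_\omega:=u'(X_\omega(h))\Bigl[e_\omega+\sum_{\omega'}p_{\omega'}\,g\bigl(u(X_\omega(h))-u(X_{\omega'}(h'))\bigr)\Bigr],
$$
$$
F_0(h,h',e):=\sum_\omega p_\omega m_\omega\Delta S_1(\omega),\qquad F_i(h,h',e):=\sum_{\omega\in i}p_\omega m_\omega\Delta S_2(\omega).
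$$
For $e=0$ these are the partial derivatives of $\cU(h,h')$ in $h$. Hence $h=\psi^*(h')$ if and only if $F(h,h',0)=0$. We call a plain $h$ \emph{$\zeta$-critical} if $F(h,h,e)=0$ for some $e$ with $|e|_\infty\leq\zeta$. Personal equilibria are $\zeta$-critical for every $\zeta\geq0$.

A \emph{wiring} on $N$ nodes consists of a vector $\beta\in\R^N$ and a finite list of \emph{links} $(i,j,r,w)$, where $i\neq j$ are in $\{1,\ldots,N\}$, $r\in\R$ and $w\geq0$. With unit vectors $\mathbf e_i$, its \emph{field} is
\begin{equation}\label{field}
L(v,v'):=\beta+\sum_{(i,j,r,w)}w\bigl[\kappa_1(rv_j'-v_i)\mathbf e_i+\kappa_2r(v_i'-rv_j)\mathbf e_j\bigr],\qquad v,v'\in\R^N .
\end{equation}
The next result realizes any wiring in a tree. The variables $v_i$ are the rescaled trades made at time $1$, and they are kept close to $[-1,1]$.

\begin{proposition}\label{core}
Let a wiring with $N$ nodes and $E$ links be given, as well as $\lambda\in[0,\infty)^N$ and $0<\tau\leq1/2$. There are a tree with $N$ active nodes and $9N+2E+4$ scenarios, a number $M>0$ and numbers $\theta,\eta,\zeta,\rho\in(0,1)$ with the following properties. Put
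$$
v_i(h):=M(h_i-h_0),\qquad H:=\{h\mbox{ plain}:\ |h_0-1|\leq\theta\eta,\ |v(h)|_\infty\leq2\},
$$
and let $x_0$ be $\rho$-flat.
\begin{enumerate}
\item[(a)] Let $h,h'\in H$ and $|e|_\infty\leq\zeta$. Assume that $h=h'$ or that $\nu$ is one-sided. Write $v=v(h)$, $v'=v(h')$ and $F=F(h,h',e)$. For $s=\pm1$ and $1\leq i\leq N$,
\begin{align}
h_0=1+s\theta\eta\quad&\Longrightarrow\quad sF_0<0,\label{rule0}\\
sv_i\geq1+\tau\quad&\Longrightarrow\quad sF_i<0,\label{rule1}\\
sv_i\leq1\mbox{ and }sL_i(v,v')\geq\tau\quad&\Longrightarrow\quad sF_i>0.\label{rule2}
\end{align}
\item[(b)] Every $\zeta$-critical strategy lies in $H$. Moreover, $u'(X(h))\geq1/2$ for $h\in H$.
\item[(c)] For some $c_0\in\R$, we have $|c_0+\eta^{-1}\cU(h,h)+\lambda\cdot v(h)|\leq\tau$ on $H$.
\item[(d)] Suppose that $\nu'$ is piecewise rational and the data are rational. Let $K$ bound $N$, $E$, $1/\tau$ and the absolute values of all $r,w,\beta_i,\lambda_i$. Then the tree and the parameters are rational and computable in time polynomial in $K$ and the length of the data. Also, $M$, $1/\eta$, $1/\zeta$, $1/\rho$ and all $1/p_\omega$ are bounded by a polynomial in $K$.
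\end{enumerate}
\end{proposition}

The idea is that $g$ is almost constant far from $0$, so two states interact only if their final wealths are close. We place states, alone or in pairs, at widely separated wealth levels. A pair shared by two active nodes produces a link. A pair with one idle member produces a wall at $v_i=\pm1$.

\begin{proof}
The argument has six steps.

\medskip\noindent\textbf{Choice of the states}\smallskip

We first perturb the data so that all $w$ and $\lambda_i$ are positive, no $r$ is $0$ or $1$, and the numbers
\begin{equation}\label{places}
i+\frac{j-i}{1-r}
\end{equation}
differ from link to link. We do this so that $L_i(v,v')$ and $\lambda\cdot v$ change by at most $\tau/8$ for $v,v'\in[-2,2]^N$. The symbol $L$ keeps denoting the original field.

We shall choose a small $\delta>0$, then a large $\Lambda$, then a large integer $Z\geq4N$. Put $\gamma_i:=3Z+\delta i$. Each state listed below has a \emph{site} $\ell_\omega$, an \emph{offset} $b_\omega$, a \emph{weight} $\pi_\omega>0$ and a \emph{speed} $a_\omega$. Idle states have speed $0$, and $\ell_\omega=\gamma_i+a_\omega$ for $\omega\in i$. We call $\pi_\omega|a_\omega|$ the \emph{moment} of $\omega$.

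\begin{itemize}
\item \emph{Links.} For a link $(i,j,r,w)$ put $a:=\delta(j-i)/(1-r)$. Node $i$ gets a state with speed $a$, offset $b$ and weight $1/|a|$. Node $j$ gets a state with speed $ra$, offset $0$ and weight $w/|a|$. These two states have the same site.
\item \emph{Walls.} For each $i$ and $s=\pm1$, node $i$ gets a state with a speed $a_{i,s}\in[Z,2Z]$, offset $-sa_{i,s}(1+\tau/2)$ and weight $1/a_{i,s}$. At the same site we put an idle state with offset $0$ and weight $\Lambda$.
\item \emph{Ballast.} Each node $i$ gets three more states, with speeds in $[Z,2Z]$, $[-2Z,-Z]$ and $[-5Z,-4Z]$. The offset of the first is fixed later, and the other two offsets are $0$. The third has moment
\begin{equation}\label{mu}
\mu_i:=\frac{\lambda_ig_+}{k_0(g_++g_--1)} .
\end{equation}
The moments of the first two, the smaller of which is $1$, are determined by
\begin{equation}\label{balance}
\sum_{\omega\in i}\pi_\omega a_\omega g_\infty(\ell_\omega)=0 .
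\end{equation}
\end{itemize}
For small $\delta$, the $\gamma_i$ and the link sites are within distance $1$ of $3Z$. Different links have different sites, because the numbers \eqref{places} differ. We choose the remaining speeds so that the $5N$ wall and ballast sites are distinct integers. The third ballast states have negative sites, and all other sites are positive.

Write $\omega'\sim\omega$ if $\ell_{\omega'}=\ell_\omega$, which includes the case $\omega'=\omega$. Put $v_\omega:=v_i$ for $\omega\in i$, and $v_\omega:=0$ for idle $\omega$. For $v,v'\in[-2,2]^N$ define
$$
\Gamma_i(v,v'):=\beta_i+\sum_{\omega\in i}\sum_{\omega'\sim\omega}\pi_\omega\pi_{\omega'}a_\omega\bigl[g(b_\omega-b_{\omega'}+a_\omega v_\omega-a_{\omega'}v'_{\omega'})-g(b_\omega-b_{\omega'})\bigr].
$$
This does not depend on the ballast offsets. A link contributes to $\Gamma_i$ and $\Gamma_j$, respectively,
\begin{align*}
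&\frac wa\bigl[g(b+a(v_i-rv_j'))-g(b)\bigr]+\frac1a\bigl[g(a(v_i-v_i'))-g(0)\bigr],\\
&\frac{wr}a\bigl[g(-b+a(rv_j-v_i'))-g(-b)\bigr]+\frac{w^2r}a\bigl[g(ra(v_j-v_j'))-g(0)\bigr].
\end{align*}
As $\delta\to0$, the first terms converge uniformly to the corresponding terms of \eqref{field}. The second terms vanish if $v=v'$, and they tend to $0$ if $\nu$ is one-sided. Fix $\delta$ so that, in these two cases, the total error is at most $\tau/8$ in each coordinate.

The total weight and the total moment of the active states are now bounded by a number $\Pi$ that depends on neither $\Lambda$ nor $Z$. Fix $\Lambda$ with
\begin{equation}\label{Lambda}
\Lambda k_0/2\geq k_0\Pi^2+1+\max_i\max_{v,v'\in[-2,2]^N}|L_i(v,v')| .
\end{equation}
The terms of $\Gamma_i$ with $\omega'$ idle add up to $-P_i(v_i)$, where
$$
P_i(t):=\Lambda\sum_{s=\pm1}\Bigl[g\bigl(-sa_{i,s}(1+\tau/2)\bigr)-g\bigl(a_{i,s}(t-s(1+\tau/2))\bigr)\Bigr]
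$$
is nondecreasing. For large $Z$,
\begin{equation}\label{walls}
|P_i|\leq\tau/8\mbox{ on }[-1,1],\qquad sP_i(s(1+\tau))\geq\Lambda k_0/2\quad(s=\pm1).
\end{equation}
The remaining terms have $\omega'=\omega$ a wall or ballast state. Their sum is at most $k_0\Pi^2/Z$ in absolute value. We can thus fix $Z$ so that \eqref{walls} holds and, in both cases of (a),
\begin{equation}\label{design}
|\Gamma_i(v,v')-L_i(v,v')+P_i(v_i)|\leq3\tau/8 .
\end{equation}

\medskip\noindent\textbf{Definition of the tree}\smallskip

From now on, constants in $O(\cdot)$ depend only on $\nu$ and on the objects fixed above. We take $\theta$ small, then $M\geq\theta^{-2}$ large, then $\rho$ small, and set
$$
\eta:=\theta^2/M,\qquad\zeta:=\theta^2\eta .
$$
The states constructed so far are called \emph{light} and get the probabilities $p_\omega:=\eta\pi_\omega$. We add two \emph{heavy} idle states $\oplus$ and $\ominus$ at site $0$. They share the remaining probability equally, so each has probability $q=1/2+O(\eta)$. Their offsets are $\sigma_+$ and $-\sigma_-$, where $\sigma_++\sigma_-=|b|$. The price increments are
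\begin{align*}
\Delta S_1(\omega)&:=M\gamma_i,\quad\Delta S_2(\omega):=Ma_\omega+b_\omega&&\mbox{for }\omega\in i,\\
\Delta S_1(\omega)&:=M\ell_\omega+b_\omega&&\mbox{for idle }\omega .
\end{align*}

Let $\bar g_{\omega\omega'}:=g(b_\omega-b_{\omega'})$ if $\omega'\sim\omega$, and $\bar g_{\omega\omega'}:=g_\infty(\ell_\omega-\ell_{\omega'})$ otherwise. The numbers $\bar m_\omega:=\sum_{\omega'}p_{\omega'}\bar g_{\omega\omega'}\geq1$ depend neither on $\sigma_+$ nor on the ballast offsets. We can therefore determine $\sigma_+$ and the $N$ free ballast offsets by the linear equations
\begin{equation}\label{tuning}
\sum_\omega p_\omega\bar m_\omega\Delta S_1(\omega)=0,\qquad\sum_{\omega\in i}p_\omega\bar m_\omega\Delta S_2(\omega)=M\eta^2\beta_i .
\end{equation}
For light states, $\bar m_\omega=g_\infty(\ell_\omega)+O(\eta)$. By \eqref{balance}, the second equation becomes $\sum_{\omega\in i}\pi_\omega\bar m_\omega b_\omega=O(M\eta)$. So the ballast offsets are $O(1)$.

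In the first equation, the light states contribute $O(M\eta)=O(\theta^2)$. Hence
\begin{equation}\label{sigma}
\sigma_+\bigl[g(0)+g(|b|)\bigr]-\sigma_-\bigl[g(0)+g(-|b|)\bigr]=O(\theta^2).
\end{equation}
We have $g(-|b|)>g(|b|)$, since $\kappa_1>0$. Thus, for small $\theta$, both $\sigma_-$ and $\sigma_+-\sigma_-$ exceed a positive constant depending only on $\nu$. For large $M$, the ratio $\Delta S_2(\omega)/(Ma_\omega)$ lies in $[1/2,2]$ for every active state. So we have defined a tree, and it has the stated number of scenarios. Note that $\Delta S_1>0$ on all light states.

\medskip\noindent\textbf{Estimates for the first-order conditions}\smallskip

For plain $h$ and $v=v(h)$,
\begin{equation}\label{gain}
X_\omega(h)=h_0(M\ell_\omega+b_\omega)+(a_\omega+b_\omega/M)v_\omega .
\end{equation}
Let $h,h'$ be plain, with $|h_0-1|\leq\theta$, $|h_0'-1|\leq\theta$ and $|h_0-h_0'|\leq2\theta\eta$. Consider two states with $|v_\omega|\leq2$ and $|v'_{\omega'}|\leq2$. Their gains are $O(M)$. For small $\rho$, we thus have $|u(y)-y|\leq\zeta$ and $|u'(y)-1|\leq\zeta$ at these gains. This proves the second claim of (b).

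If $\omega'\not\sim\omega$, then $X_\omega(h)-X_{\omega'}(h')=Mh_0(\ell_\omega-\ell_{\omega'})+O(1)$. As $\zeta=\theta^4/M$, it follows from \eqref{tail} that, for large $M$,
\begin{equation}\label{far}
g\bigl(u(X_\omega(h))-u(X_{\omega'}(h'))\bigr)=\bar g_{\omega\omega'}+O(\zeta).
\end{equation}
If $\omega'\sim\omega$ are light, then $M|h_0-h_0'|\leq2\theta^3$ gives
\begin{equation}\label{near}
X_\omega(h)-X_{\omega'}(h')=b_\omega-b_{\omega'}+a_\omega v_\omega-a_{\omega'}v'_{\omega'}+O(\theta).
\end{equation}

Assume in addition that $v,v'\in[-2,2]^N$ and $|e|_\infty\leq\zeta$. Then, for every state,
\begin{equation}\label{marginal}
m_\omega-\bar m_\omega=\sum_{\omega'\sim\omega}p_{\omega'}\bigl[g(X_\omega(h)-X_{\omega'}(h'))-\bar g_{\omega\omega'}\bigr]+O(\zeta).
\end{equation}
Together with \eqref{tuning} and \eqref{near}, this gives
$$
\frac{F_i}{M\eta^2}=\beta_i+\frac1\eta\sum_{\omega\in i}\pi_\omega\Bigl(a_\omega+\frac{b_\omega}M\Bigr)(m_\omega-\bar m_\omega)=\Gamma_i(v,v')+O(\theta).
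$$
For small $\theta$, \eqref{rule1} and \eqref{rule2} now follow from \eqref{Lambda}, \eqref{walls} and \eqref{design}.

By \eqref{tuning} we also have $F_0=\sum_\omega p_\omega(m_\omega-\bar m_\omega)\Delta S_1(\omega)$. By \eqref{marginal}, the light states contribute $O(M\eta^2)=O(\zeta)$ to this sum, and
\begin{equation}\label{F0}
F_0=q^2\bigl[D(h_0,h_0')-D(1,1)\bigr]+O(\zeta),
\end{equation}
where
\begin{align*}
D(t,t'):={}&\sigma_+\bigl[g(\sigma_+(t-t'))+g(\sigma_+t+\sigma_-t')\bigr]\\
&-\sigma_-\bigl[g(\sigma_-(t'-t))+g(-\sigma_-t-\sigma_+t')\bigr].
\end{align*}
There is $c>0$, depending only on $\nu$, such that for small $\theta$
\begin{equation}\label{slope}
\frac d{dt}D(t,t)=|b|\bigl[\sigma_+\nu''(|b|t)+\sigma_-\nu''(-|b|t)\bigr]\leq-c,\qquad|t-1|\leq\theta .
\end{equation}
Since $\zeta/(\theta\eta)=\theta$, we conclude that
\begin{equation}\label{fine}
(h_0-1)F_0(h,h,e)<0\quad\mbox{if }\theta\eta\leq|h_0-1|\leq\theta\mbox{ and }|v(h)|_\infty\leq2 .
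\end{equation}
This proves \eqref{rule0} for $h=h'$. If $\nu$ is one-sided, the gradient of $D$ at $(1,1)$ is $-\kappa_1\sigma_+(\sigma_+,\sigma_-)$. For $h_0=1+s\theta\eta$, $|h_0'-1|\leq\theta\eta$ and small $\theta$, it follows that
$$
s\bigl[D(h_0,h_0')-D(1,1)\bigr]\leq-\tfrac12\kappa_1\sigma_+(\sigma_+-\sigma_-)\theta\eta .
$$
By \eqref{F0}, \eqref{rule0} holds in this case too. This proves (a).

\medskip\noindent\textbf{Location of all critical strategies}\smallskip

Let $F(h,h,e)=0$ with $|e|_\infty\leq\zeta$. No bound on $h$ is known yet, so the estimates above do not apply directly. We freeze the terms that we cannot control and use monotonicity in the others. Note that all $m_\omega$ are positive.

We start with $h_0$. The heavy states contribute $q\Theta_0(h_0)$ to $F_0$, where
\begin{align*}
\Theta_0(t):={}&\sigma_+u'(\sigma_+t)\bigl[qg(0)+qg(y(t))+z_+\bigr]\\
&-\sigma_-u'(-\sigma_-t)\bigl[qg(0)+qg(-y(t))+z_-\bigr]
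\end{align*}
and $y(t):=u(\sigma_+t)-u(-\sigma_-t)$. The constants $z_\pm$ collect the errors and the terms with light $\omega'$, evaluated at the given $h$. They are $O(\eta)$ because $g$ is bounded.

Both brackets are positive and $y$ is increasing, so $\Theta_0$ is nonincreasing on $\R$. For $|t-1|\leq\theta$ we have $\Theta_0(t)=qD(t,t)+O(\eta)$. By \eqref{sigma} and \eqref{slope},
$$
\Theta_0(1-\theta)>0,\qquad\Theta_0(1+\theta)\leq-c\theta/4 .
$$
The light states contribute a positive amount to $F_0=0$. Hence $\Theta_0(h_0)<0$ and $h_0>1-\theta$.

In particular, the gain at time $1$ is positive in all light states. Since $u'\leq1$ on $[0,\infty)$, we get $m_\omega=O(1)$ for light idle states and for those $\omega\in i$ with $h_i\Delta S_2(\omega)\geq0$. On the other states of node $i$, $\Delta S_2$ has constant sign, so $F_i=0$ forces $m_\omega=O(1)$ there as well. The light contribution to $F_0$ is therefore $O(M\eta)=O(\theta^2)$. It follows that $h_0<1+\theta$.

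Now fix an active node $i$. For $\omega\in i$, let $X_\omega^t$ be the right-hand side of \eqref{gain} with $t$ in place of $v_\omega$. Put
$$
\Theta_i(t):=\frac1{M\eta^2}\sum_{\omega\in i}p_\omega\Delta S_2(\omega)\,u'(X_\omega^t)\Bigl[z_\omega+\sum_{\omega'\ \mathrm{idle}}p_{\omega'}g\bigl(u(X_\omega^t)-u(X_{\omega'}(h))\bigr)\Bigr].
$$
The constant $z_\omega$ collects $e_\omega$ and the terms with active $\omega'$, again evaluated at the given $h$. Thus $\Theta_i(v_i)=0$. Each summand is $\Delta S_2(\omega)$ times a nonincreasing function of $X_\omega^t$, and $X_\omega^t$ has slope $\Delta S_2(\omega)/M$ in $t$. So $\Theta_i$ is nonincreasing on $\R$.

The oscillation of $g$ is $k_0$. Whatever the positions in the active nodes are, we thus have
$$
\Bigl|z_\omega-\sum_{\omega'\ \mathrm{active}}p_{\omega'}\bar g_{\omega\omega'}\Bigr|\leq k_0\eta\Pi+\zeta .
$$
For $t=\pm2$, the estimates \eqref{far} and \eqref{near} apply to all idle $\omega'$. With \eqref{tuning} they give
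$$
|\Theta_i(t)-\beta_i+P_i(t)|\leq k_0\Pi^2+O(\theta),\qquad t=\pm2 .
$$
Since $\beta_i=L_i(0,0)$, \eqref{Lambda} and \eqref{walls} imply $\Theta_i(2)<0<\Theta_i(-2)$. Hence $|v_i|<2$ for every $i$. Finally, \eqref{fine} gives $|h_0-1|<\theta\eta$. This proves (b).

\medskip\noindent\textbf{The investor's satisfaction}\smallskip

For $h\in H$ we have $\cU(h,h)=U(x_0)+Q(X(h))+O(\zeta)$, where
$$
Q(X):=\sum_\omega p_\omega X_\omega+\sum_{\omega,\omega'}p_\omega p_{\omega'}\nu(X_\omega-X_{\omega'}).
$$
Its partial derivatives are
$$
\frac{\partial Q}{\partial X_\omega}=p_\omega\Bigl[1+\sum_{\omega'}p_{\omega'}\bigl(g(X_\omega-X_{\omega'})-g(X_{\omega'}-X_\omega)\bigr)\Bigr].
$$
On the convex set $X(H)$, this is $O(1)$ for heavy states. For light states it is $\eta\pi_\omega[1-k_0\sgn\ell_\omega+O(\eta)]$, by \eqref{far}. Let $\mathbf1:=(1,\ldots,1)\in H$. By \eqref{gain}, $X_\omega(h)-X_\omega(\mathbf1)$ is $O(\theta\eta)$ for heavy states and $a_\omega v_\omega+O(\theta)$ for light ones. Therefore
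$$
\frac{\cU(h,h)-\cU(\mathbf1,\mathbf1)}\eta=\sum_{i=1}^Nv_i\sum_{\omega\in i}\pi_\omega a_\omega(1-k_0\sgn\ell_\omega)+O(\theta).
$$
By \eqref{balance} and \eqref{mu}, the inner sum equals $\mu_i[(1-k_0)g_-/g_+-(1+k_0)]=-\lambda_i$. The initial perturbation of $\lambda$ costs at most $\tau/8$, so (c) follows.

\medskip\noindent\textbf{Size of the construction}\smallskip

Let $\nu'$ be piecewise rational. Then $\nu''$ is Lipschitz and $k_\pm,\kappa_1,\kappa_2$ are rational. Moreover, $|g(x)-g_\infty(x)|$ is at most a constant times $x^{-2}$, because an integrable rational function decays at least at this rate. In this step, $C$ denotes various fixed polynomials in $K$.

Choose the perturbed values of $r$ one after another, from a grid of mesh $1/C$. For a given link, different grid points give values of \eqref{places} that are inverse-polynomially far apart. If we ask for a third of that separation, each earlier link excludes at most one grid point. So we can keep $w$, $\lambda_i$, $|r|$, $|1-r|$ and the distances between the numbers \eqref{places} above $1/C$.

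The errors of the link terms are at most $C\delta$, so we may take $\delta=1/C$. Then $\Pi$, $\Lambda$ and $Z$ can be taken polynomial in $K$. Every constant in $O(\cdot)$ above is polynomial in the number of states, in bounds for $|a_\omega|^{\pm1}$ (active $\omega$), $\pi_\omega^{\pm1}$, $|b_\omega|$, $|\ell_\omega|$ and $|\beta_i|$, and in the inverse of the least distance between sites. It is thus at most $C$.

All requirements on the last three parameters are consequently met when $C\theta\leq1$, $M\geq C\theta^{-4}$ and $CM\rho\leq\zeta$. The tree is obtained by evaluating $g$ at rational points and solving the scalar linear equations \eqref{balance} and \eqref{tuning}. This proves (d).
\end{proof}

\subsection{Universality of the best response}

\begin{proof}[Proof of Theorem \ref{universal}]
We first obtain statements 1, 2 and 4. Let $\clip(t):=\max\{-1,\min\{t,1\}\}$. By Theorem \ref{approx}, applied to each coordinate, there are $\mathbf a_i,\mathbf c_i\in\R^n$ and $\beta_i,\lambda_i\in\R$ with
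\begin{equation}\label{network}
\sup_{x\in\R^n}\Bigl|(\Psi(x),V(x))-\sum_{i=1}^N(\mathbf c_i,-\lambda_i)\clip(\mathbf a_i\cdot x+\beta_i)\Bigr|\leq\tau/4 .
\end{equation}
We make three adjustments that leave the sum unchanged. First, $\clip$ is odd, so we may assume $\lambda_i\geq0$. Second, we add $n$ terms with $\mathbf a_i=0$ and $\beta_i=\lambda_i=0$, whose $\mathbf c_i$ are the unit vectors divided by $\tau$. Third, we replace every term by $l$ copies with coefficient $(\mathbf c_i,-\lambda_i)/l$. For large $l$ we then have $N\geq2$ and
\begin{equation}\label{diagonal}
2\sum_{i=1}^N(|\mathbf c_i|+\lambda_i)|\mathbf a_i\cdot\mathbf c_i|\leq\tau/4 ,
\end{equation}
since the left-hand side is proportional to $1/l$.

For all $i\neq j$ take the link $(i,j,r,w)$ with $r=(N-1)\,\mathbf a_i\cdot\mathbf c_j$ and $w=1/((N-1)\kappa_1)$. As $\kappa_2=0$, the field is
$$
L_i(v,v')=t_i(v')-v_i,\qquad t_i(v'):=\beta_i+\sum_{j\neq i}(\mathbf a_i\cdot\mathbf c_j)v_j' .
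$$
Apply Proposition \ref{core} with a tolerance $\tau'\leq1/2$ such that $\tau'\bigl(1+\sum_i(|\mathbf c_i|+\lambda_i)\bigr)\leq\tau/4$. Take a $\rho$-flat $x_0$ and define
$$
Rh:=\sum_{i=1}^Nv_i(h)\mathbf c_i .
$$
Then $\Phi^\dagger\subset H$ by (b), and $R(H)$ contains the required ball by the second adjustment.

Fix $h'\in H$. In the coordinates $(h_0,v)$, the set $H$ is a box. By \eqref{rule0}, \eqref{rule1} and Theorem \ref{miranda}, $F(\cdot,h',0)$ has a zero $h\in H$. This zero is $\psi^*(h')$, which proves statement 1.

At this zero, \eqref{rule1} gives $|v_i|<1+\tau'$, and \eqref{rule2} gives
$$
\min\{1,t_i(v')-\tau'\}<v_i<\max\{-1,t_i(v')+\tau'\}.
$$
Hence $|v_i-\clip(t_i(v'))|\leq\tau'$. Also, $t_i(v')$ differs from $\mathbf a_i\cdot Rh'+\beta_i$ by at most $2|\mathbf a_i\cdot\mathbf c_i|$. Using \eqref{network} and \eqref{diagonal}, we arrive at
$$
\bigl|(Rh,-\lambda\cdot v(h))-(\Psi(Rh'),V(Rh'))\bigr|\leq3\tau/4 .
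$$
This proves statement 2. Taking $h=h'\in\Phi^\dagger$ and using (c), we get statement 4 with $c_1=1/\eta$.

To obtain statement 3 as well, we modify $\Psi$ before applying the above. Its fixed point set $A$ is compact, and nonempty by Brouwer's theorem. Choose $\tau_1\in(0,\tau]$ such that $|\Psi(x)-x|\leq\tau_1$ implies $\mathrm{dist}(x,A)\leq\tau$. Let $A_0\subset A$ be a finite $\tau/2$-net of $A$.

Changing $\Psi$ only near $A_0$, we get a continuous $\tilde\Psi$ with $|\tilde\Psi-\Psi|\leq\tau_1/2$ that is constantly equal to $x$ on the closed ball of radius $\tau_2$ around each $x\in A_0$. We may take $\tau_2\leq\tau_1/2$ so small that $|x|\leq1/\tau_2$ on $A_0$. Apply the first part of the proof to $\tilde\Psi$, $V$ and $\tau_2$. Statements 1, 2 and 4 then hold for $\Psi$, with $\tau_1$ in place of $\tau$.

If $h\in\Phi^\dagger$, then $|\Psi(Rh)-Rh|\leq\tau_1$, so $\mathrm{dist}(Rh,A)\leq\tau$. Conversely, let $x\in A_0$. The set $\{h\in H:|Rh-x|\leq\tau_2\}$ is nonempty, compact and convex, and $\psi^*$ maps it into itself. By Brouwer's theorem it contains an equilibrium. Statement 3 follows.
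\end{proof}

\subsection{Unbalanced functions, and remaining proofs}

When $\kappa_2>0$, every link acts on both of its nodes. The inequality $\kappa_1>\kappa_2$ still lets us produce any affine field, at the cost of one auxiliary node per variable. For $v\in\R^{2n}$ we write $x:=(v_1,\ldots,v_n)$, and $x(h)$ has the corresponding meaning.

\begin{lemma}\label{synthesis}
Let $J\in\R^{n\times n}$ and $\beta\in\R^n$. There are a wiring on $2n$ nodes and numbers $\alpha_i\geq2$ such that, for $1\leq i\leq n$,
$$
L_{n+i}(v,v)=\alpha_i(v_i-2v_{n+i}),\qquad L_i(v,v)+\tfrac12L_{n+i}(v,v)=(Jx+\beta)_i .
$$
The wiring has at most $n^2+2n$ links, and exactly $3n$ if $J$ is diagonal.
\end{lemma}

\begin{proof}
Take $(\beta,0)$ as the constant vector. For $i<j$ with $(J_{ij},J_{ji})\neq0$, write
$$
(J_{ij},J_{ji})=y(\kappa_1,\kappa_2)+y'(\kappa_2,\kappa_1),
$$
which is possible since $\kappa_1>\kappa_2\geq0$. The links $(i,j,\sgn y,|y|)$ and $(j,i,\sgn y',|y'|)$ produce these two entries. Together, all such links also add a term $-d_iv_i$ to each $L_i$.

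Fix a rational $r>1$ with $r\kappa_2<\kappa_1$. Put $\kappa_3:=\kappa_1+r^2\kappa_2$ and $\chi:=r(\kappa_1+\kappa_2)/\kappa_3$. Then $\chi>1$, because
$$
r(\kappa_1+\kappa_2)-\kappa_3=(r-1)(\kappa_1-r\kappa_2)>0 .
$$
For $y_i\geq1$, add the links $(i,n+i,2\chi r,y_i/\kappa_3)$ and $(n+i,i,r/(2\chi),4\chi^2y_i/\kappa_3)$. By \eqref{field}, they contribute
$$
y_i(2\chi^2v_{n+i}-v_i)\mbox{ to }L_i,\qquad2\chi^2y_i(v_i-2v_{n+i})\mbox{ to }L_{n+i}.
$$
So $\alpha_i=2\chi^2y_i$, and the contribution to $L_i+\frac12L_{n+i}$ is $(\chi^2-1)y_iv_i$. Take the least $y_i\geq1$ with $(\chi^2-1)y_i\geq J_{ii}+d_i$. Any excess is removed by a link $(i,n+i,0,w)$, whose only effect is to add $-w\kappa_1v_i$ to $L_i$.
\end{proof}

\begin{proposition}\label{affine}
Apply Proposition \ref{core} to the wiring of Lemma \ref{synthesis}, with $\lambda_i=1$ and $\lambda_{n+i}=0$ for $i\leq n$, and with $\tau\leq1/(2+\max_i\sum_j|J_{ij}|)$. Let $x_0$ be $\rho$-flat.
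\begin{enumerate}
\item If $h$ is $\zeta$-critical and $x=x(h)$, then $|x|_\infty<1+\tau$. Moreover, for $s=\pm1$, the inequality $s(Jx+\beta)_i\geq2\tau$ implies $sx_i>1$.
\item Let $z\in\{-1,1\}^n$ satisfy $z_i(Jz+\beta)_i\geq1$ for all $i$. Then there is a personal equilibrium $h$ with $|x(h)-z|_\infty\leq\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
A critical $h$ lies in $H$, and $|v|_\infty<1+\tau$ by \eqref{rule1}. Suppose that $sL_{n+i}\geq\tau$. Then \eqref{rule2} gives $sv_{n+i}>1$, so $sv_i>2sv_{n+i}>2$, which is impossible. Thus $|L_{n+i}|<\tau$. Now $s(Jx+\beta)_i\geq2\tau$ implies $sL_i\geq\tau$, and \eqref{rule2} gives $sx_i>1$.

For the second claim, consider the plain strategies with
$$
|h_0-1|\leq\theta\eta,\qquad1\leq z_iv_i\leq1+\tau,\qquad|L_{n+i}(v,v)|\leq\tau\qquad(1\leq i\leq n).
$$
They form a box in the linear coordinates $h_0,v_i,L_{n+i}$. On it, $|v_{n+i}|\leq(1+\tau+\tau/2)/2<1$, so the box lies in $H$. We check the signs of $F(h,h,0)$ on opposite faces.

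For $F_0$ we use \eqref{rule0}. On the faces $L_{n+i}=\pm\tau$, \eqref{rule2} gives $\pm F_{n+i}>0$. On the face $z_iv_i=1+\tau$, \eqref{rule1} gives $z_iF_i<0$. On the face $z_iv_i=1$ we have
$$
z_iL_i\geq1-\tau\sum_j|J_{ij}|-\tau/2\geq\tau ,
$$
so $z_iF_i>0$ by \eqref{rule2}. Theorem \ref{miranda} provides a zero of $h\mapsto F(h,h,0)$ in the box.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dichotomy}, part 2]
Take $J$ to be the identity, $\beta=0$ and $\tau=1/3$. Proposition \ref{affine} gives a different equilibrium for each $z\in\{-1,1\}^n$. The tree has $9\cdot2n+2\cdot3n+4$ scenarios.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
We use Proposition \ref{affine} with rational $J$, $\beta$ and $\tau$, where $1/\tau$ and the entries are polynomially bounded in $n$. The wiring of Lemma \ref{synthesis} is then rational and polynomially bounded, so Proposition \ref{core}(d) applies. Below, $C$ denotes various fixed polynomials in $n$.

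Take $x_0:=-\lceil\log_2(2/\rho^2)\rceil$. Since $u'(y)=\exp(-e^{x_0}y)$, this capital is $\rho$-flat, and $1\leq e^{-x_0}\leq C$.

\medskip\noindent\textbf{From approximate equilibria to critical strategies}\smallskip

Let $\phi$ be a $\xi$-equilibrium, not necessarily plain. Let $\psi:=\psi^*(\phi)$, and let $h$ be its rescaled version. Put $t:=e^{-W(\psi)}$ and $t':=e^{-W(\phi)}$. The gain-loss term is concave in wealth, and the derivative of $\cU(\cdot,\phi)$ vanishes at $\psi$. Therefore
$$
\xi\geq\cU(\psi,\phi)-\cU(\phi,\phi)\geq\E\bigl[t'-t-t\log(t'/t)\bigr]\geq\E\bigl[(\sqrt{t'}-\sqrt t)^2\bigr],
$$
where the last step uses $\log y\leq2(\sqrt y-1)$. Every scenario has probability at least $1/C$, so $t\leq C$ by Lemma \ref{expbound}. It follows that, in every scenario,
$$
|U(W(\phi))-U(W(\psi))|=|t'-t|\leq C\sqrt\xi .
$$
In particular, $|\cU(\phi,\phi)-\cU(\psi,\psi)|\leq C\sqrt\xi$. Since $g$ is Lipschitz, the first-order conditions for $\psi$ take the form $F(h,h,e)=0$ with $|e|_\infty\leq C\sqrt\xi$.

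Let $1/\xi$ be a sufficiently large polynomial in $n$. Then $h$ is $\zeta$-critical, and Proposition \ref{core}(b) gives $h\in H$ and $t\geq e^{-x_0}/2$. Hence $|W(\phi)-W(\psi)|\leq C\sqrt\xi$.

The initial position is recovered from final wealth by averaging over the two scenarios of $\oplus$. The position in node $i$ is recovered by comparing its first two ballast states. So these positions of $\phi$ and $\psi$ also differ by at most $C\sqrt\xi$. Enlarging the polynomial $1/\xi$ and truncating to $[-1,1]$, we can compute from $\phi$, in polynomial time, a rational $\bar x\in[-1,1]^n$ with
\begin{equation}\label{readout}
|\bar x-x(h)|_\infty\leq3\tau,\qquad\mbox{and we have}\qquad\cU(h,h)\geq\cU(\phi,\phi)+\xi-\tau\eta .
\end{equation}

\medskip\noindent\textbf{Finding an equilibrium}\smallskip

Take a game as in Theorem \ref{games}, with $n$ players. Let player $i$ use her first action with probability $(1+x_i)/2$. The advantage of that action over the second one is an affine function $A_i(x)=(Jx+\beta)_i$, with $\sum_j|J_{ij}|\leq3$ and $|A_i|\leq3$ on $[-1,1]^n$. Her best deviation gains $\frac12(|A_i(x)|-x_iA_i(x))$.

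If $|A_i(\bar x)|<11\tau$, this gain at $\bar x$ is at most $11\tau$. Otherwise, let $s$ be the sign of $A_i(\bar x)$. By \eqref{readout}, $sA_i(x(h))\geq2\tau$. Proposition \ref{affine} then gives $s\bar x_i\geq1-3\tau$, so the gain is at most $9\tau/2$. For a small constant $\tau$, the profile $\bar x$ therefore solves the problem of Theorem \ref{games}.

\medskip\noindent\textbf{Finding a preferred equilibrium}\smallskip

Computing the independence number $\iota$ of a graph on $\{1,\ldots,n\}$ is NP-hard \cite{karp}. Write $y_i:=(1-x_i)/2$, take $\tau:=1/(100n^2)$, and define $J$ and $\beta$ by
$$
(Jx+\beta)_i=-1+8n\sum_{j\ \mathrm{adjacent\ to}\ i}y_j .
$$
Let $z_i=-1$ on a largest independent set and $z_i=1$ elsewhere. Every vertex outside that set has a neighbour in it, so $z$ satisfies the condition of Proposition \ref{affine}. Hence there is an equilibrium with $-\sum_ix_i\geq2\iota-n-n\tau$.

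Let $\phi$ solve the second problem of the theorem, and let $x=x(h)$ with $h$ as above. We compare $h$ with the equilibrium just found. By \eqref{readout} and Proposition \ref{core}(c), we get $-\sum_ix_i\geq2\iota-n-(n+3)\tau$. Thus $\sum_iy_i\geq\iota-2n\tau$.

On the other hand, all $y_i$ lie in $(-\tau/2,1+\tau/2)$. Suppose that $i,j$ are adjacent and $y_j>1/(4n)$. Then $(Jx+\beta)_i\geq1-4n^2\tau\geq2\tau$, so $y_i<0$. The set $\{i:y_i>1/(4n)\}$ is therefore independent, and $\sum_iy_i\leq\iota+n\tau+1/4$. By \eqref{readout}, $\iota$ is the integer nearest to $\sum_i(1-\bar x_i)/2$.
\end{proof}

\section{Auxiliary results}\label{sec4}

\begin{lemma}\label{treemarket}
For every tree there is a market with the same strategies and the same laws of final wealth.
\end{lemma}

\begin{proof}
Number the nodes $1,\ldots,l$, and let $c\in\R^l$ list the values of $\Delta S_1$. Let $\varepsilon_1$ be the $j$th unit vector of $\R^l$ with the probability of node $j$. Let $\varepsilon_2$ be independent of $\varepsilon_1$ and have independent coordinates, the $j$th distributed as $\Delta S_2$ given node $j$.

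Let $\mathrm{pr}_1$ be the metric projection onto the unit simplex, and $\mathrm{pr}_2$ the projection onto a cube containing the support of $\varepsilon_2$. The functions $f_1(o_1):=c\cdot\mathrm{pr}_1(o_1)$ and $f_2(o_1,o_2):=\mathrm{pr}_1(o_1)\cdot\mathrm{pr}_2(o_2)$ are bounded and Lipschitz, and they reproduce the tree. With positive probability all coordinates of $\varepsilon_2$ are positive, and with positive probability all are negative. Since the supports are finite and $\Delta S_1$ takes both signs, \eqref{una} holds for small $\alpha$.
\end{proof}

\begin{lemma}\label{response}
On a tree, $\cU(\cdot,\phi)$ has a unique maximizer, which depends continuously on $\phi$.
\end{lemma}

\begin{proof}
Every nonzero strategy loses money in some scenario. So $\psi\mapsto W(\psi)$ is injective, and $\E[U(W(\psi))]\to-\infty$ as $|\psi|\to\infty$. The gain-loss term is concave in $\psi$ and bounded above, locally uniformly in $\phi$. Thus $\cU$ is continuous, strictly concave in $\psi$, and tends to $-\infty$ as $|\psi|\to\infty$, locally uniformly in $\phi$. The maximum theorem gives the claim.
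\end{proof}

\begin{lemma}\label{flat}
Let $0<\rho\leq1$. There is a $\rho$-flat capital for $U$. Moreover, any given $x_0$ is $\rho$-flat for $cU$ if $c$ is large enough.
\end{lemma}

\begin{proof}
Let $I:=U^{-1}$ and $l:=2/\rho$. The derivative $I'$ is positive and increasing on $(-\infty,\sup U)$. Suppose that $I'(y+l)>(1+\rho)I'(y-l)$ for all $y<\sup U-l$. Then $I'$ decays geometrically at $-\infty$ and is integrable there. This contradicts $I(-\infty)=-\infty$.

So there is $y$ with $I'(y+l)\leq(1+\rho)I'(y-l)$. Put $x_0:=I(y)$. Then $u'(t)=I'(y)/I'(y+u(t))$ lies in $[1/(1+\rho),1+\rho]$ as long as $|u(t)|\leq l$. Since $1+\rho\leq2$, this covers $|t|\leq1/\rho$.

For $cU$ we have $u'(t)=U'(x_0+t/(cU'(x_0)))/U'(x_0)$, which tends to $1$ locally uniformly as $c\to\infty$.
\end{proof}

\begin{lemma}\label{expbound}
Let $U(x)=-e^{-x}$. If $\psi$ maximizes $\cU(\cdot,\phi)$, then $\E[e^{-W(\psi)}]\leq(1+k_-)e^{-x_0}$.
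\end{lemma}

\begin{proof}
Put $Y:=U(W(\psi))-U(x_0)\leq e^{-x_0}$. The function $y\mapsto y+\E[\nu(y-U(B(\phi)))]$ has slopes in $[1,1+k_-]$. Comparing $\psi$ with the zero strategy gives $\E[Y^-]\leq(1+k_-)\E[Y^+]$. Hence $-\E[Y]\leq k_-\E[Y^+]\leq k_-e^{-x_0}$.
\end{proof}

We end with the known results used above. The first is part of the Dalang--Morton--Willinger theorem, in the form given in \cite{ks}.

\begin{theorem}\label{closed}
In an arbitrage-free model with finitely many time steps, let $\mathcal K$ be the cone of real random variables dominated by the gain of some predictable strategy. Then $\mathcal K$ is closed under convergence in probability.\hfill$\square$
\end{theorem}

The second is a special case of van Nuland's approximation theorem \cite{nuland}.

\begin{theorem}\label{approx}
Every continuous real function on $\R^n$ that vanishes at infinity is a uniform limit, on all of $\R^n$, of linear combinations of the functions $x\mapsto\clip(\mathbf a\cdot x+\beta)$, where $\mathbf a\in\R^n$ and $\beta\in\R$.\hfill$\square$
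\end{theorem}

The third is the main theorem of Rubinstein \cite{rubinstein}. In a polymatrix game, each player receives the sum of her payoffs in two-player games against her neighbours in a graph. These payoffs are normalized to lie in $[0,1]$.

\begin{theorem}\label{games}
There is $\tau_0>0$ for which the following problem is PPAD-complete. Given a polymatrix game of degree at most $3$ with two actions per player, find a mixed profile at which no player can gain more than $\tau_0$ by deviating.\hfill$\square$
\end{theorem}

The last is the Poincar\'e--Miranda theorem, see \cite{kulpa}.

\begin{theorem}\label{miranda}
Let $F$ be a continuous map from a compact box in $\R^l$ to $\R^l$. Suppose that each $F_i$ is nonnegative on one of the two faces orthogonal to the $i$th axis and nonpositive on the other. Then $F$ has a zero.\hfill$\square$
\end{theorem}

\end{document}
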